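\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\W}[1]{W^{(#1)}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\title{Local optimality and exact rates for online \textit{k}-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
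We study the online Lloyd's algorithm, and its generalization by Dasgupta, Mahajan and So, on a stream drawn from a continuous density with compact convex support. For every such density, the centers almost surely do not converge to a strict saddle of the $k$-means cost. For a generic one, they converge to a strict local minimizer, and the error decays with exponent exactly $\min\{\lambda,1/2\}$, where $1-\lambda$ is the contraction factor of the offline Lloyd iteration at the limit. Examples show that neither continuity nor genericity can be dropped. Saddle avoidance and the exactness of the slow rate both follow from a comparison of two runs that share a long initial segment of the stream.
\end{abstract}

\tableofcontents

\section{Introduction}

Online $k$-means keeps $k$ centers in $\R^d$ and reads one data point at a time. The center nearest to the new point steps towards it, and the others stay where they are. When the points are independent draws from a density $p$, this is a stochastic gradient method for the $k$-means cost $f$.

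\citet{DMS} asked whether such methods converge to local optima of $f$. They proved, under conditions on the learning rates, that all limit points are stationary, and they verified those conditions for a generalized online Lloyd's algorithm. A stationary point may be a saddle, however, and they left rates of convergence open. So the following remains:
\begin{quotation}
\noindent\emph{Do the centers settle at a local minimizer of the $k$-means cost, and how quickly?}
\end{quotation}

\paragraph{A motivating example}
The \emph{online Lloyd's} algorithm \citep{MacQueen,BB} keeps each center at the mean of the points it has received. One might therefore expect an error of order $n^{-1/2}$ after $n$ points. Let $p$ be uniform on $[0,1]$ and $k\ge3$. Our results show that, from every initialization, the tuple $\W n$ of centers converges to an equally spaced tuple $w^*$, and that almost surely
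\begin{equation}\label{eq:uniform}
n^{\sin^2(\pi/2k)}\big(\W n-w^*\big)\quad\text{converges to a nonzero vector.}
\end{equation}
For ten centers the exponent is below $0.025$. Asymptotically, halving the error takes more than $10^{12}$ times as much data.

\paragraph{Challenges to analysis}
The classical theorems on avoiding saddles need a deterministic learning rate and a H\"older continuous Hessian. Here the Hessian contains integrals of $p$ over Voronoi faces, so continuity of $p$ makes it merely continuous. The learning rates are random and differ between centers. In the generalized algorithm they come from a sliding window of length $s_n=o(n)$, and their relative fluctuations, of order $s_n^{-1/2}$, exceed the scale $n^{-1/2}$ at which escape from a saddle is decided.

\subsection{Main contributions}

We strengthen the convergence theorem of \citet{DMS} for the generalized online Lloyd's algorithm. Our results hold for every parameter choice they allow, and also for the original online Lloyd's algorithm.

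\paragraph{Convergence to local minimizers}
For every continuous density with compact convex support, a limit of the centers almost surely has a positive semidefinite Hessian (Theorem~\ref{thm:main}). After an arbitrarily small random perturbation of the density, the limit exists and is a strict local minimizer (Corollary~\ref{cor:morse}). If the support is not convex, the same holds on the event that the masses of the cells stay bounded away from zero. We make no claim off that event.

\paragraph{Exact rates}
We determine the almost sure exponent of convergence (Theorem~\ref{thm:rate}). For smooth densities of finite Fisher information, we bound it by a multiple of the square root of the limiting cost (Proposition~\ref{prop:fisher}). Thus accurate quantizers are necessarily approached slowly.

\paragraph{Limits that are not local minimizers}
Without genericity, the answer to the question is negative, even for a positive polynomial density on an interval. Without continuity, the limit can even have a direction of quadratic descent (Proposition~\ref{prop:examples}).

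\begin{informal}[informal]
Let $p$ be a generic continuous density with compact convex support. Almost surely, the iterates of the original or the generalized online Lloyd's algorithm converge to a strict local minimizer $W^*$ of $f$, and
\[
\limsup_{n\to\infty}\frac{\log\|\W n-W^*\|}{\log n}=-\min\Big\{\lambda(W^*),\frac12\Big\},
\]
where $1-\lambda(W^*)$ is the spectral radius of the derivative of the offline Lloyd map at $W^*$.
\end{informal}

\subsection{Related work}

For data from a distribution, \citet{MacQueen} proved convergence of the cost and an averaged form of stationarity, and \citet{Pages} studied deterministic learning rates. The work closest to ours is that of \citet{DMS}. For the offline iteration, \citet{PCP} prove convergence to a single point for analytic densities.

Rates are known for finite datasets \citep{TM}, and for a well-initialized mini-batch variant under a margin condition \citep{CLR}. \citet{DM} observed experimentally that running-average learning rates make $k$-means slow. The threshold $1/2$ for eigenvalues is classical in stochastic approximation, where local rates are obtained on the event of convergence to a given stable point; see \citet{Pelletier}. To show that the slow exponent is exact, one must also prove that the slowest mode is almost surely excited.

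The avoidance of unstable points was studied by \citet{Pem90} and \citet{BD}. \citet{RT} correct and extend this theory, using deterministic steps and, at equilibria that are not purely repelling, more than $C^1$ regularity of the mean field. \citet{QMMZ} develop a pathwise Lyapunov--Perron approach to saddle avoidance. We also use the Lyapunov--Perron formula \citep[see][]{Coppel}, applied to the difference of two conditionally independent runs. Comparing two trajectories near a saddle is an idea familiar from \citet{Jin}. Our counterexamples are modelled on the touchpoints of urn processes analyzed by \citet{Pem91}.

\section{Preliminaries}

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. Throughout, $p$ is a bounded density on $\R^d$ with compact support, and it vanishes outside the convex hull $K$ of that support. The following assumption is in force only where we say so.

\begin{assumption}\label{as:cont}
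The restriction of $p$ to $K$ is continuous.
\end{assumption}

\subsection{The \textit{k}-means problem}

Let $\cD$ be the set of tuples $w\in\R^{k\times d}$ with distinct centers, and let $\cD_K=\cD\cap K^k$. We write $V_i(w)$ for the Voronoi cell of $w_i$, $P_i(w)$ for its mass and $M_i(w)$ for its mean. The masses are continuous on $\cD$. The set of \emph{regular} tuples is
\[
\cR=\{w\in\cD_K: P_i(w)>0\text{ for all }i\}.
\]
If the support is convex, then $\cR=\cD_K$. The cost is $f(w)=\frac12\int\min_i\|w_i-x\|^2p(x)\,dx$. Let $G(w,x)\in\R^{k\times d}$ have $i$th block $(w_i-x)\ind\{x\in V_i(w)\}$.

\begin{lemma}[\citealp{DMS}]\label{lem:grad}
The cost is $C^1$ on $\cD$, and $\nabla f(w)=\int G(w,x)p(x)\,dx$. That is, $\nabla_if(w)=P_i(w)(w_i-M_i(w))$. For $w\in\cD$ and every $v$,
\[
f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12\|v\|^2.
\]
\end{lemma}

Under Assumption~\ref{as:cont}, $f$ is $C^2$ near $\cD_K$ (Lemma~\ref{lem:hess}). For $w\in\cR$ we then define
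\[
\lambda(w)=\min_{v\ne0}\frac{v^\top\nabla^2f(w)\,v}{\sum_iP_i(w)\|v_i\|^2}.
\]
This is the smallest eigenvalue of $\operatorname{diag}(P(w))^{-1}\nabla^2f(w)$, where the diagonal matrix acts block by block. By Lemma~\ref{lem:hess}, all the eigenvalues are at most $1$. So at a stationary point, the derivative of the Lloyd map $M$ has spectral radius $1-\lambda(w)$.

\subsection{Two online Lloyd's algorithms}

Start from any $\W0\in\cD_K$. Let $X^{(1)},X^{(2)},\dots$ be independent draws from $p$, with natural filtration $(\cF_n)$. Let $I^{(n+1)}$ be the index of the center of $\W n$ nearest to $X^{(n+1)}$. Only that center moves:
\[
\W{n+1}_i=\W n_i-h_i^{(n)}\big(\W n_i-X^{(n+1)}\big),\qquad i=I^{(n+1)}.
\]
Given window lengths $s_n$, put
\[
J_n=\{l\ge0:n-s_n\le l<n\},\qquad \widehat P_i^{(n)}=\frac1{s_n}\sum_{l\in J_n}\ind\{I^{(l+1)}=i\}.
\]
We fix a \emph{gain} $a>0$ and consider two rules.
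\begin{description}
\item[(OL) Online Lloyd's.] Here $h_i^{(n)}=a/(N_i^{(n)}+b)$, where $b\ge a$ and $N_i^{(n)}$ is the number of updates of center $i$ so far. We set $s_n=n$, so that $N_i^{(n)}=n\widehat P_i^{(n)}$ for $n\ge1$.
\item[(GL) Generalized online Lloyd's.] Here $h_i^{(n)}=a/\max\{n\widehat P_i^{(n)},t_n\}$. The $s_n$ are non-decreasing positive integers, $t_n\ge a$, and for some $\gamma>1/2$,
\[
s_n,t_n\ge n^\gamma\text{ for large }n,\qquad s_n\log n=o(n),\qquad t_n=o(n).
\]
\end{description}
The usual algorithms have $a=1$. The conditions of \citet{DMS}, namely $n^{2/3}\log n=o(s_n)$, $s_n\log s_n=o(t_n)$ and $t_n=o(n)$, imply those of (GL). All our statements apply to both rules.

A center almost surely moves within $K$ and within the interior of its own cell, so $\W n\in\cD_K$ for all $n$. For $n\ge1$, define the mass estimate $q^{(n)}\in\R^k$ by $h_i^{(n)}=a/(nq_i^{(n)})$. Thus $q_i^{(n)}$ equals $\widehat P_i^{(n)}+b/n$ or $\max\{\widehat P_i^{(n)},t_n/n\}$, and it is at most $2$ for large $n$. Put
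\[
D_n=\operatorname{diag}(a/q_i^{(n)}),\qquad \xi(w,x)=G(w,x)-\nabla f(w),\qquad \xi_{n+1}=\xi(\W n,X^{(n+1)}).
\]
The $\xi_{n+1}$ are bounded martingale differences, and the update reads
\begin{equation}\label{eq:update}
\W{n+1}=\W n-\frac1nD_n\big(\nabla f(\W n)+\xi_{n+1}\big).
\end{equation}
Finally, let $\cN=\{\liminf_n\min_iP_i(\W n)>0\}$ be the event that no center starves.

\section{Main Results}

\subsection{Convergence to local minimizers}

\begin{theorem}[Second-order convergence]\label{thm:main}
Make Assumption~\ref{as:cont}. Almost surely on $\cN$, all limit points of $(\W n)$ are regular and stationary, and one of the following holds:
\begin{enumerate}
\item[(i)] $\W n$ converges to a point $W^*$, and $\nabla^2f(W^*)$ is positive semidefinite;
\item[(ii)] $\W n$ does not converge, and $\dim\ker\nabla^2f\ge2$ at every limit point.
\end{enumerate}
If the support is convex, then $\Pr(\cN)=1$. If $d=1$ and $p>0$ in the interior of $K$, then (i) holds almost surely.
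\end{theorem}

Call $p$ \emph{Morse} if it satisfies Assumption~\ref{as:cont} and $\nabla^2f$ is nonsingular at every regular stationary point. This property is generic in the following sense.

\begin{proposition}[Genericity]\label{prop:generic}
Make Assumption~\ref{as:cont} and fix $\delta\in(0,1)$. Let $\phi_1,\phi_2,\dots$ be the monomials on $\R^d$, scaled by positive constants so that $\sum_j\sup_K|\phi_j|\le\delta$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[-1,1]$. Then the density proportional to $p\cdot(1+\sum_j\theta_j\phi_j)$ is almost surely Morse.
\end{proposition}

\begin{corollary}[Local optimality]\label{cor:morse}
Let $p$ be Morse. Almost surely on $\cN$, the iterates converge to a local minimizer of $f$ with positive definite Hessian. If the support is convex, this happens almost surely. If in addition the initial centers are independent draws from $p$, then each local minimizer in $\cD_K$ is the limit with positive probability.
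\end{corollary}

\subsection{Rates of convergence}

\begin{theorem}[Exact rate]\label{thm:rate}
Make Assumption~\ref{as:cont}. The following hold almost surely on the event that $\W n$ converges to a regular point $W^*$ with positive definite Hessian. Put $\alpha=a\lambda(W^*)$.
\begin{enumerate}
\item[(i)] If $\alpha<1/2$, then $\|\W n-W^*\|=n^{-\alpha+o(1)}$.
\item[(ii)] If $\alpha<1/2$ and $\nabla f(W^*+v)=\nabla^2f(W^*)v+O(\|v\|^{1+\nu})$ for some $\nu>0$, then $n^\alpha(\W n-W^*)$ converges to a nonzero vector.
\item[(iii)] If $\alpha\ge1/2$, then $\|\W n-W^*\|\le n^{-1/2+o(1)}$ and $\limsup_n\sqrt n\,\|\W n-W^*\|>0$.
\end{enumerate}
\end{theorem}

For a Morse density with convex support, the event in the theorem has probability one. The excess cost $f(\W n)-f(W^*)$ is comparable to $\|\W n-W^*\|^2$, so its exponent is determined too.

Both theorems rest on the next proposition. With $\mu<0$ it excludes convergence to strict saddles. With $\mu>0$ it excludes convergence that is too fast.

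\begin{proposition}\label{prop:key}
Make Assumption~\ref{as:cont}. Let $w^*\in\cR$ be stationary, and put $D_*=\operatorname{diag}(a/P_i(w^*))$ and $A=D_*\nabla^2f(w^*)$. Suppose that $a\lambda(w^*)<\mu<1/2$ and that $\mu$ is not an eigenvalue of $A$. Then there is $\rho>0$ such that
\[
\Pr\Big(\W n\text{ converges to a point of the open ball }B(w^*,\rho),\ \ \sum_nn^{2\mu-1}\|\W n-w^*\|^2<\infty\Big)=0.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Run the algorithm twice, on streams that agree up to a late time $m$ and are independent afterwards. If the event had positive probability, then for some histories both runs would be almost certain to lie in it. Their difference starts at zero and obeys a nearly linear recursion. The linearization error is small \emph{relative to the difference}, for which continuity of the Hessian is enough. The fresh data separate the runs by about $m^{-1/2}$ along the lowest eigenvector of $A$, and the errors are too small to cancel this. The separation then evolves like $(n/m)^{-a\lambda(w^*)}$, which is incompatible with both series converging. The full proof is in Section~\ref{sec:two}.
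\end{proof}

The slow regime is unavoidable when the cost is small.

\begin{proposition}\label{prop:fisher}
Let $p\in C^1(\R^d)$ have finite Fisher information $\mathcal I=\int_{p>0}\|\nabla p\|^2/p$. Then every $w\in\cR$ satisfies $\lambda(w)\le\sqrt{2\mathcal If(w)}/d$.
\end{proposition}

The optimal cost is $O(k^{-2/d})$, as a grid shows. So at any positive definite limit whose cost is within a fixed factor of the optimum, the exponent is $O(ak^{-1/d})$.

\subsection{Necessity of the hypotheses}

\begin{proposition}\label{prop:examples}
Let $d=1$, $k=2$ and $a=1$. For each item below there are a positive density on $[-1,1]$, a point $w^*$, and a nonempty open set of initializations from which $\Pr(\W n\to w^*)>0$.
\begin{enumerate}
\item[(i)] The density is a polynomial, and $w^*$ is not a local minimizer.
\item[(ii)] The density is a step function, and $\liminf_{w\to w^*}(f(w)-f(w^*))/\|w-w^*\|^2<0$.
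\end{enumerate}
\end{proposition}

\section{Analysis of the \textit{k}-means cost}

\subsection{Hessian of the cost}

Let $\cO\subset\cD$ be the open set of tuples all of whose bisecting hyperplanes meet the interior of $K$. A hyperplane that strictly separates two points of $K$ meets its interior, so $\cD_K\subset\cO$. Write $F_{ij}=V_i(w)\cap V_j(w)$, let $\sigma$ be surface measure (counting measure if $d=1$), and for a direction $v$ put
\[
\delta_{ij}(x)=\langle v_i,w_i-x\rangle-\langle v_j,w_j-x\rangle.
\]
The Hessian was computed by \citet{Pollard}. We include a proof because $p$ may jump at $\partial K$.

\begin{lemma}\label{lem:hess}
Let $g$ be continuous on $K$ and zero elsewhere. Then $w\mapsto\int_{V_i(w)}g$ is $C^1$ on $\cO$, and its derivative along $v$ is $-\sum_{j\ne i}\|w_i-w_j\|^{-1}\int_{F_{ij}}\delta_{ij}\,g\,d\sigma$. In particular, under Assumption~\ref{as:cont}, $P$ is $C^1$ and $f$ is $C^2$ on $\cO$, with
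\begin{equation}\label{eq:hess}
v^\top\nabla^2f(w)\,v=\sum_iP_i(w)\|v_i\|^2-\sum_{i<j}\frac1{\|w_i-w_j\|}\int_{F_{ij}}\delta_{ij}^2\,p\,d\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Consider $\Psi=\int g\prod_{j\ne i}\ind\{\ell_j\le0\}$ as a function of affine maps $\ell_j$ whose zero sets are distinct hyperplanes meeting the interior of $K$. Fix $j$ and let $\tilde g=g\prod_{j'\ne i,j}\ind\{\ell_{j'}\le0\}$. The hyperplane $\{\ell_j=0\}$ meets $\partial K$ and the other hyperplanes in $\sigma$-null sets. So at almost every point of it, $\tilde g$ is jointly continuous in $x$ and the other maps.

Choose coordinates in which $\{\ell_j\le0\}=\{x_d\le\psi(x')\}$, with $\psi$ depending smoothly on $\ell_j$ locally, and integrate first in $x_d$. Since $\tilde g$ is bounded with bounded support, dominated convergence shows that the derivative of $\Psi$ in $\ell_j$ along an affine map $\delta$ is
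\[
\int\tilde g(x',\psi(x'))\,\partial_\delta\psi(x')\,dx'=-\frac1{\|\nabla\ell_j\|}\int_{\ell_j=0}\delta\,\tilde g\,d\sigma,
\]
and that it is continuous in all the maps. Hence $\Psi$ is $C^1$.

Now take $\ell_j(x)=\frac12\|w_i-x\|^2-\frac12\|w_j-x\|^2$. These hyperplanes are distinct, because the $j$th reflects $w_i$ to $w_j$. The derivative of $\ell_j$ along $v$ is $\delta_{ij}$, which proves the first claim. Applying it to $p$ and to the coordinates of $xp(x)$ shows that the derivative of $\nabla_if$ along $v$ is
\[
P_iv_i-\sum_{j\ne i}\frac1{\|w_i-w_j\|}\int_{F_{ij}}(w_i-x)\,\delta_{ij}\,p\,d\sigma.
\]
Pair this with $v_i$ and sum over $i$.
\end{proof}

For the uniform density on $[0,1]$, stationarity forces cells of equal length. With the centers in increasing order, \eqref{eq:hess} then equals $\frac1k\big(\sum_iv_i^2-\frac14\sum_{i<k}(v_i+v_{i+1})^2\big)$. After alternating the signs of the $v_i$, the last sum is the Laplacian form of a path, whose top eigenvalue is $4\cos^2(\pi/2k)$. So the density is Morse and $\lambda=\sin^2(\pi/2k)$. As $f$ is locally a polynomial, Corollary~\ref{cor:morse} and Theorem~\ref{thm:rate}(ii) give \eqref{eq:uniform}.

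\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Let $\psi(x)=\frac12\min_i\|x-w_i\|^2$, and translate all centers together:
\[
F(t)=f(w_1+t,\dots,w_k+t)=\int\psi(x-t)p(x)\,dx.
\]
Testing the definition of $\lambda$ on the $d$ coordinate translations gives $d\lambda(w)\le\operatorname{tr}\nabla^2F(0)$. Since $\nabla F(t)=-\int\nabla\psi(x)p(x+t)\,dx$, this trace is $-\int\langle\nabla\psi,\nabla p\rangle$. We have $\|\nabla\psi\|^2=2\psi$ almost everywhere, and $\nabla p=0$ wherever $p=0$. So Cauchy--Schwarz bounds the trace by $\sqrt{2f(w)\mathcal I}$.
\end{proof}

\subsection{Generic densities}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We use parametric transversality. The set $K$ and the open set $\cO_+=\{w\in\cO:\min_iP_i(w)>0\}$ are unchanged by the perturbation. Up to normalization, the perturbed gradient is
\[
F(w,\theta)=\nabla f(w)+\sum_j\theta_jF_j(w),\qquad F_j(w)=\int G(w,x)\phi_j(x)p(x)\,dx.
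\]
By Lemma~\ref{lem:hess}, this series and its $w$-derivative converge uniformly in $\theta$ and locally uniformly in $w$. In particular, the set of $\theta$ for which $F(\cdot,\theta)$ has a singular zero in $\cO_+$ is $\sigma$-compact, hence measurable.

For $w\in\cO_+$, the vectors $F_j(w)$ span $\R^{k\times d}$. Indeed, if $v$ is orthogonal to all of them, then the compactly supported function $\langle v,G(w,x)\rangle p(x)$ has vanishing moments, so it is zero almost everywhere. Then $\langle v_i,w_i-x\rangle=0$ on a set of positive measure for each $i$, and $v=0$.

So $\cO_+$ is the union of the open sets $\cO_N$ on which $F_1,\dots,F_N$ span. Fix $N$ and $(\theta_j)_{j>N}$. Then $F$ is a $C^1$ submersion on $\cO_N\times\R^N$, and its zero set is a $C^1$ manifold of dimension $N$. The projection of this manifold to $\R^N$ is critical exactly where $\partial_wF$ is singular. By Sard's theorem, the critical values of a $C^1$ map between manifolds of equal dimension form a null set. Fubini's theorem and a union over $N$ finish the proof.
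\end{proof}

\subsection{The gradient near degenerate tuples}

The next lemma uses a half-space argument of the kind used to prove non-degeneracy of the offline iteration \citep{EJR}.

\begin{lemma}\label{lem:collide}
Let $w^l\in\cD_K$ satisfy $w^l\to w$ and $\nabla f(w^l)\to0$. If the support is convex, or if $\liminf_l\min_iP_i(w^l)>0$, then $w\in\cR$.
\end{lemma}

\begin{proof}
Under either hypothesis it suffices to show that $w\in\cD$. Suppose that two or more centers tend to $z\in K$. Along a subsequence, one of them has $P_i(w^l)\ge c>0$. For convex support this holds because their cells eventually cover a fixed ball around $z$.

Let $j$ be another of these centers. Put $\epsilon_l=\|w_i^l-w_j^l\|$ and $\ell(x)=\langle w_i^l-w_j^l,x-w_i^l\rangle/\epsilon_l$. Then $\ell\ge-\epsilon_l/2$ on $V_i(w^l)$. Since $p$ is bounded with compact support, there is $\delta>0$, independent of $l$, such that the slab $\{|\ell|\le\delta\}$ has mass at most $c/2$. Hence, for large $l$,
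\[
\|\nabla_if(w^l)\|\ge\int_{V_i(w^l)}\ell\,p\ge\frac{c\delta}2-\frac{\epsilon_l}2,
\]
a contradiction.
\end{proof}

\section{Analysis of a single run}

Write $g_n=\|\nabla f(\W n)\|$. The constants $c,C>0$ in this section may depend on the sample path.

\subsection{Convergence of gradients and mass estimates}

We need first-order convergence together with a bound on $D_n$. The proof follows the descent and upcrossing scheme of \citet{BT} and \citet{DMS}, and does not use Assumption~\ref{as:cont}. By the Azuma--Hoeffding inequality and Borel--Cantelli, almost surely, for all large $n$ and all $i$,
\begin{equation}\label{eq:azuma}
\Big|\widehat P_i^{(n)}-\frac1{s_n}\sum_{l\in J_n}P_i(\W l)\Big|\le2\sqrt{\frac{\log n}{s_n}}.
\end{equation}

\begin{lemma}\label{lem:first}
If the support is convex, then $\Pr(\cN)=1$. Almost surely on $\cN$, the cost $f(\W n)$ converges, $g_n\to0$, the iterates eventually stay in a compact subset of $\cR$, and $cI\preceq D_n\preceq CI$.
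\end{lemma}

\begin{proof}
\emph{Descent.} The sum of the squares of the learning rates actually used is at most the finite constant $k\sum_{j\ge0}a^2/(j+b)^2$ under (OL), or $\sum_na^2/t_n^2$ under (GL). So Lemma~\ref{lem:grad} gives, for large $n$,
\[
\E[f(\W{n+1})\mid\cF_n]\le f(\W n)-\frac a{2n}g_n^2+\chi_n,\qquad \chi_n\ge0,\quad\E\sum_n\chi_n<\infty.
\]
By supermartingale convergence \citep{RS}, almost surely $f(\W n)$ converges and
\begin{equation}\label{eq:sum}
\sum_ng_n^2/n<\infty.
\end{equation}

Now suppose that the support is convex or that $\cN$ occurs. Let $\mathcal K_\eta$ be the compact set of points of $K^k$ at distance at least $\eta$ from $K^k\setminus\cR$. There is $\eta>0$ such that, for large $n$, $g_n\le\eta$ implies $\W n\in\mathcal K_\eta$. Otherwise a subsequence would contradict Lemma~\ref{lem:collide}. Let $c_1>0$ be a lower bound for all the $P_i$ on $\mathcal K_{\eta/2}$.

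\emph{Mass estimates.} We claim that $\min_iq_i^{(n)}\ge c_1/2$ whenever $n$ is large and $g_n\le\eta$. Under (OL), \eqref{eq:sum} and Kronecker's lemma show that the times $l$ with $g_l>\eta$ have density zero, and \eqref{eq:azuma} gives the claim.

Under (GL), by \eqref{eq:azuma} it suffices to show that the total movement during $J_n$ tends to zero. We refine a counting argument of \citet{DMS}. For large $n$ we have $J_n\subset[n/2,n)$. For each power of two $L$, the set $\{l\in J_n:L\le s_l<2L\}$ is an interval. Cut it into blocks of length $L$, the last possibly shorter. The sum of $L$ over all blocks is at most $3s_n$, and each block has $L\ge cn^\gamma$. Within a block, the first update of a given center has rate at most $Cn^{-\gamma}\le CL/n$. At its $(r+1)$st update its estimate $\widehat P_i$ is at least $r/(2L)$, so the rate is at most $4aL/(nr)$. The rates in a block thus sum to $O(L\log n/n)$, and those in $J_n$ to $O(s_n\log n/n)=o(1)$. This proves the claim.

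\emph{Upcrossings.} By \eqref{eq:sum}, $\liminf g_n=0$. If $g_n\not\to0$, then for some $\epsilon\in(0,\eta/2)$ there are infinitely many disjoint intervals $[l,l']$ with $g_l\le\epsilon$, $g_{l'}>2\epsilon$, and $\epsilon<g_n\le2\epsilon$ in between. By the claim, the step at each time $n\in[l,l')$ has length at most $C/n$. So for late intervals, $\W l$ and $\W{l'}$ lie in $\mathcal K_{\eta/2}$. Since $\nabla f$ is uniformly continuous there, their distance is bounded below. Hence so is $\sum_{l<n<l'}1/n$, contradicting \eqref{eq:sum}. Thus $g_n\to0$. Eventually $g_n\le\eta$, and the remaining assertions follow.
\end{proof}

\begin{lemma}\label{lem:slow}
Make Assumption~\ref{as:cont}. Almost surely on the event that $\W n$ converges to a regular point $W^*$, we have $q^{(n)}\to P(W^*)$. Under (GL) we also have
\begin{equation}\label{eq:slow}
\Lambda_n:=\max_{l\in J_n}\big(\|\W n-\W l\|+\|q^{(n)}-q^{(l)}\|\big)=o\big(\sqrt{s_n/n}\big).
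\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:azuma}. It implies that the steps are $O(1/n)$, so under (GL), $\|\W n-\W l\|=O(s_n/n)$ for $l\in J_n$. Since $P$ is Lipschitz near $W^*$ and eventually $q^{(n)}=\widehat P^{(n)}$, \eqref{eq:azuma} gives
\[
\|q^{(n)}-P(\W n)\|=O\big(s_n/n+\sqrt{\log n/s_n}\big)=o\big(\sqrt{s_n/n}\big).
\]
Here we used $s_n=o(n)$ and $n\log n=o(s_n^2)$. Apply this at $n$ and at $l\in J_n$, noting that $s_l/l\le2s_n/n$.
\end{proof}

We shall also subtract the future noise from the iterates. For $\beta\in(0,1/2)$, the martingale $\sum_ll^{\beta-1}D_l\xi_{l+1}$ has summable conditional variances on $\cN$, so it converges almost surely there. By summation by parts,
\begin{equation}\label{eq:tail}
r_n:=\sum_{l\ge n}\frac{D_l\xi_{l+1}}l=o(n^{-\beta})\quad\text{for every }\beta<1/2.
\end{equation}
The corrected iterates $Y_n=\W n-r_n$ satisfy
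\begin{equation}\label{eq:Y}
Y_{n+1}=Y_n-\frac1nD_n\nabla f(\W n).
\end{equation}

\subsection{Convergence of iterates}

The next lemma adapts the one-dimensional kernel criterion of \citet{HR}. It uses a {\L}ojasiewicz length estimate; see \citet{Tadic} for such estimates in stochastic gradient methods.

\begin{lemma}\label{lem:point}
Make Assumption~\ref{as:cont}. Almost surely on $\cN$, if $\dim\ker\nabla^2f\le1$ at some limit point, then $\W n$ converges.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, the set $\mathcal L$ of limit points is compact and connected, it consists of regular stationary points, and $f$ equals a constant $f^*$ on it. Suppose that it has more than one point. Then it has no isolated point, so the Hessian is singular throughout $\mathcal L$.

Let $w\in\mathcal L$ have a one-dimensional kernel, and let $\pi$ be the orthogonal projection onto the range of $\nabla^2f(w)$. Near $w$, the map $\pi\nabla f$ is a $C^1$ submersion. Its zero set is an arc that contains all nearby stationary points, and the distance to this arc is at most $C\|\nabla f\|$. A continuum with more than one point contains arbitrarily small nontrivial continua through each of its points. So $\mathcal L$ contains a subarc close to $w$. Let $w^\circ$ be an interior point of that subarc. Taylor expansion about the nearest point of the arc gives
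\begin{equation}\label{eq:loj}
|f-f^*|\le C\|\nabla f\|^2\quad\text{on a ball $B$ around }w^\circ.
\end{equation}

By \eqref{eq:tail}, \eqref{eq:Y} and the bounds on $D_n$, for large $n$ we have $f(Y_{n+1})\le f(Y_n)-(cg_n^2-Cn^{-2/3})/n$. So for a large constant $C_1$, the sequence $E_n=f(Y_n)-f^*+C_1n^{-2/3}$ satisfies
\[
E_n-E_{n+1}\ge\frac cn\big(g_n+n^{-1/3}\big)^2.
\]
It tends to zero, so it is eventually positive. When $Y_n\in B$, \eqref{eq:loj} gives $E_n\le C(g_n+n^{-1/3})^2$, and therefore
\[
\sqrt{E_n}-\sqrt{E_{n+1}}\ge\frac{E_n-E_{n+1}}{2\sqrt{E_n}}\ge c\|Y_{n+1}-Y_n\|.
\]
Thus the path from $Y_n\in B$ up to its first exit from $B$ has length at most $C\sqrt{E_n}$. Choose a late $n$ with $Y_n$ very close to $w^\circ$. Then the path never exits and has finite length, so $\mathcal L$ is a single point. This is a contradiction.
\end{proof}

\section{Analysis of two runs}\label{sec:two}

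\subsection{A linear recursion}

Fix $\mu<1/2$ and a large integer $m$. For sequences indexed by $n\ge m$, define
\[
\|u\|_*^2=\sum_{n\ge m}\frac1n\Big(\frac nm\Big)^{2\mu}\|u_n\|^2.
\]
Call a random sequence $u$ a \emph{noise of size $\varsigma$} if $\E\|\sum_n\theta_nu_n\|^2\le\varsigma^2\sum_n\theta_n^2$ for every finitely supported deterministic real sequence $\theta$. Martingale differences with second moments at most $\varsigma^2$ are an example.

For $\alpha\ne\mu$ and $m\ge2|\alpha|+2$, consider the scalar recursion
\begin{equation}\label{eq:lin}
x_{n+1}=(1-\alpha/n)x_n-u_n/n.
\end{equation}
Let $\Pi_n=\prod_{m\le l<n}(1-\alpha/l)$. It is comparable to $(m/n)^\alpha$, with constants depending only on $\alpha$. A particular solution of \eqref{eq:lin} is
\[
(\Gamma u)_n=-\sum_{m\le l<n}\frac{\Pi_nu_l}{l\,\Pi_{l+1}}\quad\text{if }\alpha>\mu,\qquad
(\Gamma u)_n=\sum_{l\ge n}\frac{\Pi_nu_l}{l\,\Pi_{l+1}}\quad\text{if }\alpha<\mu.
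\]
We also need the window average $(Su)_n=s_n^{-1}\sum_{l\in J_n,\,l\ge m}u_l$.

\begin{lemma}\label{lem:lin}
The following hold with constants independent of $m$.
\begin{enumerate}
\item[(a)] If $\|e\|_*<\infty$, the sums defining $\Gamma e$ converge absolutely, and $\|\Gamma e\|_*+|(\Gamma e)_m|\le C\|e\|_*$.
\item[(b)] If $u$ is a noise of size $\varsigma$, the sums defining $\Gamma u$ converge in $L^2$, and $\E\|\Gamma u\|_*^2+\E(\Gamma u)_m^2\le C\varsigma^2/m$.
\item[(c)] Let $u$ be a noise. Almost surely on the event that $x$ solves \eqref{eq:lin} with forcing $u+e$, that $x_m=0$, and that $\|x\|_*+\|e\|_*<\infty$, we have $x=\Gamma u+\Gamma e$.
\item[(d)] $\|Su\|_*\le C\|u\|_*$. Under (GL), $S$ also has norm at most $C$ on unweighted $\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\kappa(n,l)=(\min\{n,l\}/\max\{n,l\})^{|\alpha-\mu|}$, so that $\sum_l\kappa(n,l)/l\le C$. With $\tilde e_l=(l/m)^\mu|e_l|$, Cauchy--Schwarz gives
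\[
(n/m)^{2\mu}(\Gamma e)_n^2\le C\Big(\sum_l\frac{\kappa(n,l)\tilde e_l}l\Big)^2\le C\sum_l\frac{\kappa(n,l)\tilde e_l^2}l.
\]
Take $n=m$ for one bound. Sum over $n$ with weights $1/n$ for the other.

(b) If $\alpha<\mu$, then $\E(\Gamma u)_n^2\le C\varsigma^2\sum_{l\ge n}(l/n)^{2\alpha}l^{-2}\le C\varsigma^2/n$. If $\alpha>\mu$, choose $\beta$ with $\mu<\beta<\min\{\alpha,1/2\}$. Then
\[
\E(\Gamma u)_n^2\le C\varsigma^2\sum_{m\le l<n}(l/n)^{2\beta}l^{-2}\le C\varsigma^2(m/n)^{2\beta}/m.
\]
In both cases the weighted sum over $n$ is at most $C\varsigma^2/m$.

(c) The difference $x-\Gamma u-\Gamma e$ solves the homogeneous recursion, so it is a multiple of $\Pi$. If $\alpha>\mu$, it vanishes at $m$. If $\alpha<\mu$, it has finite norm, whereas $\|\Pi\|_*=\infty$. Either way it is zero.

(d) Under (OL), the computation in (a) applies with $\alpha=1$. Under (GL), $|Su|$ is dominated by the discrete Hardy--Littlewood maximal function of $u$, and the maximal operator is bounded on $\ell^2$. The weighted bound follows because the weights are comparable on $[n/2,n]\supset J_n$.
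\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

In this proof, constants are deterministic and depend only on $p$, $w^*$, $\mu$ and the rule. They do not depend on the parameters $\epsilon$, $m_0$ and $m$ below.

\paragraph{Step 1: localization.}
Let $0<\epsilon<\frac12\min_iP_i(w^*)$; its value is fixed in Step 4. Choose $\rho$ so that the closed ball $B$ of radius $\rho$ about $w^*$ lies in a fixed compact ball inside $\cO$, and so that for $w\in B$ each of
\[
\|\nabla f(w)\|,\quad\|\nabla^2f(w)-\nabla^2f(w^*)\|,\quad2\|P(w)-P(w^*)\|,\quad\big(\E\|\xi(w,X)-\xi(w^*,X)\|^2\big)^{1/2}
\]
is at most $\epsilon$. For the last quantity, where $X\sim p$, this is possible by dominated convergence.

Call a time $n$ \emph{good} if $\W n\in B$ and $\|q^{(n)}-P(w^*)\|\le\epsilon$. At good times, $\|D_n-D_*\|\le C\epsilon$. Given $m_0$, let $E$ be the event that
\begin{itemize}
\item $\sum_nn^{2\mu-1}\|\W n-w^*\|^2<\infty$ and all times $n\ge m_0$ are good;
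\item under (GL), also $\Lambda_n\le\epsilon\sqrt{s_n/n}$ for all $n\ge m_0$, with $\Lambda_n$ as in \eqref{eq:slow}.
\end{itemize}
By Lemma~\ref{lem:slow}, it suffices to show that $\Pr(E)=0$ for each $m_0$.

\paragraph{Step 2: a second run.}
Take a large $m\ge m_0$ and fix the first $m$ data points. Continue the stream in two independent ways, and mark the objects of the second run by primes. Until the last paragraph of the proof, probabilities are conditional on the first $m$ points, and martingales refer to the joint filtration of the two runs. The events $E$ and $E'$ are independent and equally likely. Put $\Delta_n=\W n-W'^{(n)}$. Then $\Delta_m=0$, and $\|\Delta\|_*<\infty$ on $E\cap E'$.

\paragraph{Step 3: the recursion for the difference.}
The vectors
\[
z_n=D_*\big(\xi(w^*,X^{(n+1)})-\xi(w^*,X'^{(n+1)})\big),\qquad n\ge m,
\]
are independent, identically distributed, bounded and centered. We claim that there are a noise $y$ of size $C\epsilon$, and a random variable $\Theta\ge0$ with $\E\Theta^2\le C/m$, such that on $E\cap E'$,
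\begin{equation}\label{eq:diff}
\Delta_{n+1}=\Big(I-\frac An\Big)\Delta_n-\frac{z_n+y_n+e_n}n,\qquad\|e\|_*\le C\epsilon\big(\|\Delta\|_*+\Theta\big).
\end{equation}
By \eqref{eq:update}, $n(\Delta_n-\Delta_{n+1})$ is the sum of three terms:
\[
D_n\big(\nabla f(\W n)-\nabla f(W'^{(n)})\big),\qquad D_n\xi_{n+1}-D_n'\xi_{n+1}',\qquad(D_n-D_n')\nabla f(W'^{(n)}).
\]
Let $\iota_n$ be the indicator that $n$ is good for both runs. When $\iota_n=1$, the first term is $A\Delta_n+O(\epsilon\|\Delta_n\|)$. The second is then $z_n+y_n^1$, where
\[
y_n^1=\iota_n\big(D_n\xi_{n+1}-D_n'\xi_{n+1}'-z_n\big)
\]
is a martingale difference with second moment at most $C\epsilon^2$.

The third term carries the dependence on the past. For $U\in\R^k$ and $\omega\in\R^{k\times d}$, let $U\odot\omega$ have blocks $U_i\omega_i$. When $\iota_n=1$, the third term equals $(q^{(n)}-q'^{(n)})\odot\omega_n$, where
\[
\omega_{n,i}=-\iota_n\frac{a\nabla_if(W'^{(n)})}{q_i^{(n)}q_i'^{(n)}},\qquad\|\omega_n\|\le C\epsilon.
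\]
For large $m$, the floor $t_n/n$ in (GL) is inactive at good times. So under both rules, when $\iota_n=1$,
\[
q^{(n)}-q'^{(n)}=\widehat P^{(n)}-\widehat P'^{(n)}=\big(S[P(W)-P(W')]\big)_n+U_n,\qquad U=S\zeta,
\]
where $\zeta$ is the sequence of bounded martingale differences
\[
\zeta_{l,i}=\big(\ind\{I^{(l+1)}=i\}-P_i(\W l)\big)-\big(\ind\{I'^{(l+1)}=i\}-P_i(W'^{(l)})\big).
\]
The terms with $l<m$ have cancelled, because the runs agree there. Since $P$ is Lipschitz on $B$, Lemma~\ref{lem:lin}(d) shows that the contribution of $S[P(W)-P(W')]$ has $\|\cdot\|_*$-norm at most $C\epsilon\|\Delta\|_*$ on $E\cap E'$.

It remains to treat $U_n\odot\omega_n$. Let $\Theta$ be the $\|\cdot\|_*$-norm of the sequence $\sqrt{s_n/n}\,U_n$. As $\E\|U_n\|^2\le C/s_n$ and $\mu<1/2$, we have $\E\Theta^2\le C/m$. Under (OL), set $\bar\omega_n=0$. Under (GL), freeze the coefficient at the start of the window by setting $\bar\omega_n=\omega_{\max\{m,n-s_n\}}$. On $E\cap E'$,
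\[
\|\omega_n-\bar\omega_n\|\le C\epsilon\sqrt{s_n/n}.
\]
Under (OL) this holds because $s_n=n$, and under (GL) by the bounds on $\Lambda_n$ and $\Lambda_n'$. Hence the sequence $U_n\odot(\omega_n-\bar\omega_n)$ has norm at most $C\epsilon\Theta$.

Finally, $y_n^2=U_n\odot\bar\omega_n$ is a noise of size $C\epsilon$. Under (OL) it is zero. Under (GL),
\[
\sum_n\theta_ny_n^2=\sum_{l\ge m}\zeta_l\odot\sum_{n:\,l\in J_n}\frac{\theta_n\bar\omega_n}{s_n}.
\]
The inner sum is known at time $l$, and its norm is at most $C\epsilon(S^\top|\theta|)_l$. By orthogonality of martingale differences and Lemma~\ref{lem:lin}(d), the second moment is at most $C\epsilon^2\sum_n\theta_n^2$. Set $y=y^1+y^2$ and collect the other errors in $e$. This proves \eqref{eq:diff}.

\paragraph{Step 4: the fresh noise cannot be cancelled.}
The matrix $A$ is similar to a symmetric one. Choose a basis of linear functionals $\pi_j$ with $\pi_jA=\alpha_j\pi_j$ and $\alpha_1=a\lambda(w^*)<\mu$. Let $\Gamma_j$ be the operator $\Gamma$ for $\alpha_j$. By Lemma~\ref{lem:lin}(c), almost surely on $E\cap E'$,
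\begin{equation}\label{eq:LP}
\pi_j\Delta=\Gamma_j\pi_j(z+y)+\Gamma_j\pi_je.
\end{equation}
Put $\Xi=\sum_j\|\Gamma_j\pi_j(z+y)\|_*$, so that $\E\Xi^2\le C/m$. On $E\cap E'$, \eqref{eq:LP} gives $\|\Delta\|_*\le C(\Xi+\|e\|_*)$. Insert this into the bound in \eqref{eq:diff}. All the norms are finite, so for small $\epsilon$ we obtain $\|e\|_*\le C\epsilon(\Xi+\Theta)$.

Now evaluate \eqref{eq:LP} at $j=1$ and $n=m$, where the left side is zero. With $Z=(\Gamma_1\pi_1z)_m$, Lemma~\ref{lem:lin}(a) gives, on $E\cap E'$,
\[
|Z|\le T:=|(\Gamma_1\pi_1y)_m|+C\epsilon(\Xi+\Theta).
\]
The variable $T$ is defined on the whole space, and $\E T\le C_0\epsilon/\sqrt m$ by Lemma~\ref{lem:lin}(b).

On the other hand, $Z=\sum_{l\ge m}\pi_1z_l/(l\,\Pi_{l+1})$. The variance of $\pi_1z_l$ is positive. Indeed, for $v\ne0$, the centered variable $\langle v,\xi(w^*,X)\rangle$ equals $\langle v_i,w_i^*-X\rangle$ on $V_i(w^*)$, and every cell has positive mass, so it is not almost surely zero. Hence $\E Z^2\ge c/m$. Independence and boundedness give $\E Z^4\le C(\E Z^2)^2$. By the Paley--Zygmund inequality, $\Pr(|Z|\ge c_0/\sqrt m)\ge c_0$ for a constant $c_0\in(0,1)$. Markov's inequality for $T$ now yields
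\[
\Pr(E\cap E')\le1-c_0+C_0\epsilon/c_0\le1-c_0/2,
\]
once $\epsilon$ is small enough.

Restoring the conditioning, we have shown that $\Pr(E\mid\cF_m)^2\le1-c_0/2$ for all large $m$. By L\'evy's zero--one law, $\Pr(E\mid\cF_m)\to\ind_E$ almost surely. So $\Pr(E)=0$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $w^*$ be a regular stationary point with $\lambda(w^*)<0$. Choose $\mu\in(a\lambda(w^*),0)$ outside the spectrum of $A$. The series in Proposition~\ref{prop:key} then always converges, since the iterates are bounded. So there is an open ball around $w^*$ such that, almost surely, $\W n$ converges to no point of it. Countably many of these balls cover all such points $w^*$. Together with Lemmas~\ref{lem:first} and~\ref{lem:point}, this proves everything except the last sentence of the theorem.

If $d=1$, order the centers increasingly. By \eqref{eq:hess}, the Hessian is tridiagonal, with off-diagonal entries $-\frac14(w_{i+1}-w_i)\,p\big(\frac{w_i+w_{i+1}}2\big)\ne0$. A vector in its kernel is determined by its first coordinate, so (ii) is impossible.\hfill$\blacksquare$

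\subsection{Proof of Theorem~\ref{thm:rate}}

The limit is stationary by Lemma~\ref{lem:first}. Stationary points with nonsingular Hessian are isolated, hence countable. So we fix one such point $w^*$ with positive definite Hessian, and work on the event $\W n\to w^*$, where $D_n\to D_*$. We use the norm $(\sum_iP_i(w^*)\|v_i\|^2)^{1/2}$, for which $A$ is self-adjoint.

Choose $\beta\in(0,1/2)$. If $\alpha<1/2$, take $\beta$ above $\alpha$ and below every other eigenvalue of $A$. By \eqref{eq:tail} and \eqref{eq:Y}, $x_n=Y_n-w^*$ satisfies
\begin{equation}\label{eq:x}
x_{n+1}=(I-A/n)x_n+o\big(\|x_n\|+n^{-\beta}\big)/n.
\end{equation}
Let $\hat x_n$ be the projection of $x_n$ onto the eigenspace of $\alpha$ if $\alpha<1/2$, and let $\hat x_n=0$ otherwise. Put $u_n=\|\hat x_n\|$ and $v_n=\|x_n-\hat x_n\|+n^{-\beta}$. Then
\[
u_{n+1}=\Big(1-\frac\alpha n\Big)u_n+\frac{o(u_n+v_n)}n,\qquad v_{n+1}\le\Big(1-\frac\beta n\Big)v_n+\frac{o(u_n+v_n)}n.
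\]
If $u_n\ge v_n$ at a sufficiently late time, then $\alpha<\beta$, and these relations give $u_{n+1}\ge v_{n+1}$. So there are two possibilities:
\begin{enumerate}
\item[(A)] eventually $u_n\ge v_n$, and then $u_n$ and $\|\W n-w^*\|$ are both $n^{-\alpha+o(1)}$;
\item[(B)] eventually $u_n<v_n$, and then $v_n$ and $\|\W n-w^*\|$ are at most $n^{-\beta+o(1)}$.
\end{enumerate}

\emph{Part (i).} Proposition~\ref{prop:key}, with $\mu\in(\alpha,\beta)$, shows that (B) has probability zero.

\emph{Part (ii).} By (i), \eqref{eq:azuma} and the Lipschitz property of $P$, the difference $D_n-D_*$ decays like a power of $n$ or faster. Use this, the hypothesis on $\nabla f$, and \eqref{eq:tail} with an exponent larger than $\beta$. The error term in \eqref{eq:x} is then $O(n^{-1-\delta}u_n)$ for some $\delta>0$. Consequently $\log(n^\alpha u_n)$ has summable increments, and then so does $n^\alpha\hat x_n$. Thus $n^\alpha\hat x_n$ has a nonzero limit. Finally, $v_{n+1}\le(1-\beta/n)v_n+O(n^{-1-\alpha-\delta})$ gives $v_n=o(n^{-\alpha})$.

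\emph{Part (iii).} Here (B) holds for every $\beta<1/2$, which is the upper bound. Let $E$ be the event that $\W n-w^*=o(n^{-1/2})$. Summing \eqref{eq:update} shows that $\sqrt n\sum_{n\le l<2n}D_l\xi_{l+1}/l\to0$ on $E$. The difference between this sum and
\[
Z_n=\sqrt n\sum_{n\le l<2n}\frac{D_*\xi(w^*,X^{(l+1)})}l
\]
is a martingale sum whose total conditional variance tends to zero on $E$. Stop it before that variance exceeds a small threshold and apply Chebyshev's inequality. This shows that the difference, and hence $Z_n$, tends to zero in probability on $E$. But $Z_n$ converges in law to a nondegenerate Gaussian, by the central limit theorem. So $\Pr(E)=0$.\hfill$\blacksquare$

\section{Analysis of the attainable limits}

In this section the support is convex, $w^*\in\cR$ is stationary, and $B$ is the closed ball of radius $\rho$ about $w^*$. Given $m$, let $\tau$ be the first time $n\ge m$ with $\W n\notin B$.

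\begin{lemma}\label{lem:trap}
Let $\epsilon>0$ and let $\rho$ be small enough in terms of $\epsilon$. For every $\W0\in\cD_K$, every $\delta>0$ and all large $m$, the following hold together with positive probability:
\begin{enumerate}
\item[(a)] $\|\W m-\W0\|\le\delta$;
\item[(b)] $P(\W n)$ and $q^{(n)}$ are within $\epsilon$ of $P(w^*)$ for $m\le n<\tau$;
\item[(c)] $f(\W n)\le f(\W m)+\delta$ for $m\le n<\tau$;
\item[(d)] $\tilde r_n=\sum_{n\le l<\tau}D_l\xi_{l+1}/l$ satisfies $\|\tilde r_n\|\le n^{-0.45}$ for $n\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\epsilon<\frac12\min_iP_i(w^*)$. Choose $\rho$ so that $\|P-P(w^*)\|\le\epsilon/2$ on $B$. Take labels $i_1,i_2,\dots$ such that, for every $n$, the number of occurrences of $i$ among the first $n$ is within $k$ of $nP_i(w^*)$. Always choosing the label with the largest deficit achieves this.

With positive probability, $X^{(l)}$ lies within $\delta'$ of $\W0_{i_l}$ for all $l\le m$. For small $\delta'$, each center then stays within $\delta'$ of its start, $I^{(l)}=i_l$ for $l\le m$, and (a) holds. Condition on any such history.

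Apply Azuma--Hoeffding and a union bound to the part of each window from time $m$ on. With probability tending to one as $m\to\infty$, the martingale contribution to $\widehat P_i^{(n)}$ is at most $2\sqrt{\log n/s_n}$ for all $i$ and all $n\ge m$. The part of the window before $m$ has the right counts up to $2k$. This gives (b).

Next, stop the martingales
\[
\sum_{l\ge m}l^{-1}\langle\nabla f(\W l),D_l\xi_{l+1}\rangle\qquad\text{and}\qquad\sum_{l\ge m}l^{-0.55}D_l\xi_{l+1}
\]
at $\tau$ or at the first failure of (b). Their total variances tend to zero as $m\to\infty$. By Doob's inequality, so do their suprema, in probability. The first gives (c) through Lemma~\ref{lem:grad}, since the quadratic terms sum to $O(1/m)$. The second gives (d) through summation by parts.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $Q$ be a closed convex cone with apex $w^*$ and nonempty interior. Suppose that $f>f(w^*)$ and $\nabla f\ne0$ on $(Q\cap B)\setminus\{w^*\}$. Take $\epsilon<\frac12\min_iP_i(w^*)$ and $\rho$ as in Lemma~\ref{lem:trap}, then $\W0$ close to $w^*$, $\delta$ small and $m$ large. Almost surely on the event of that lemma, if $\W n\in Q$ for $m\le n<\tau$, then $\W n\to w^*$.
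\end{lemma}

\begin{proof}
On the compact shell $Q\cap\{\rho/2\le\|w-w^*\|\le\rho\}$, the function $f-f(w^*)$ has a positive minimum. By (a) and (c), our choices ensure that $\|\W m-w^*\|<\rho/2$ and that no iterate with $m\le n<\tau$ lies in the shell. By (b), the steps at these times are $O(1/m)$, so they cannot jump over it. Thus $\tau=\infty$. All limit points lie in $Q\cap B$ and are stationary by Lemma~\ref{lem:first}, so they equal $w^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:morse}]
The first two assertions follow from Theorem~\ref{thm:main}. For the last, a local minimizer in $\cD_K$ has positive definite Hessian. Apply Lemmas~\ref{lem:trap} and~\ref{lem:barrier} with $Q=\R^{k\times d}$, and note that every neighborhood of $w^*$ contains $\W0$ with positive probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For $w_1<w_2$, the masses $P_i$ and means $M_i$ depend only on the split point $u=(w_1+w_2)/2$. Put $T(u)=(M_1(u)+M_2(u))/2$. We have
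\[
f(w)=\Phi(u)+\frac12\sum_iP_i(u)\big(w_i-M_i(u)\big)^2,
\]
where $\Phi(u)$ is half the within-cluster variance of the split at $u$. Wherever $p$ is continuous, direct differentiation gives
\[
M_1'=\frac{p(u)(u-M_1)}{P_1},\qquad M_2'=\frac{p(u)(M_2-u)}{P_2},\qquad\Phi'=p(u)(M_2-M_1)\big(u-T(u)\big).
\]
In both examples, the intervals $[-1,0]$ and $[0,1]$ will have mass $1/2$ and means $-c$ and $c$. Then $w^*=(-c,c)$ is stationary, and $M_i'(0\pm)=2c\,p(0\pm)$.

\emph{The polynomial.} For an even density $p_0$, consider $2c\,p_0(0)$, where $c=\int|x|p_0$. This equals $1/2$ for the uniform density. It exceeds $1$ for the equal mixture of the uniform density and the density proportional to $(1-x^2)^N$, if $N$ is large. So some convex combination of these two is a positive even polynomial $p_0$ with $2c\,p_0(0)=1$. For small $\eta>0$, let
\[
p(x)=p_0(x)+\eta\,(3x-20x^3+21x^5).
\]
The added term is orthogonal to $1$ and $x$ on each half of the interval, so the masses and means are unchanged. The formulas above give $M_i'(0)=T'(0)=1$ and $T''(0)=2c\,p'(0)>0$.

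\emph{The step function.} Let $p=3/4$ on $[-1,-\frac34]\cup[-\frac14,0)$, let $p=5/4$ on $[0,\frac18]\cup[\frac78,1]$, and let $p=1/4$ on the rest of $[-1,1]$. Then $c=1/2$, $M_i'(0-)=3/4$ and $M_i'(0+)=5/4$.

\emph{The cost near $w^*$.} In both cases $T(u)>u$ for small $u\ne0$, so $\Phi$ is strictly decreasing near $0$. For small $u>0$ we get $f(M(u))\le\Phi(u)<f(w^*)$, so $w^*$ is not a local minimizer. For the step function, $\Phi(0)-\Phi(u)$ is of order $u^2$ and $\|M(u)-w^*\|$ is of order $u$, which gives the inequality in (ii).

Let $Q=\{w:w_1\le w_1^*,\ w_2\le w_2^*\}$. Every point of $Q\setminus\{w^*\}$ has $u<0$, and stationarity requires $T(u)=u$. So $Q$ satisfies the hypotheses of Lemma~\ref{lem:barrier} for small $\rho$.

\emph{The iterates stay in $Q$.} Start near $w^*$ in the interior of $Q$, and work on the event of Lemma~\ref{lem:trap}. Choose $\epsilon$ and $\rho$ so small that $\kappa_{n,i}:=P_i(\W n)/q_i^{(n)}\le1.2$ for $m\le n<\tau$, and that $w_i^*-M_i(u)\ge0.7|u|$ on $Q\cap B$. Put $x_n=w^*-\W n$ and $y_n=x_n+\tilde r_n$. For $m\le n<\tau$,
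\[
y_{n+1,i}=y_{n,i}+\frac{\kappa_{n,i}}n\big(w_i^*-M_i(\W n)-x_{n,i}\big).
\]
We show by induction that $\min_iy_{n,i}\ge n^{-0.4}$ for $m\le n<\tau$. For $n=m$ this follows from (a) and (d), if $\delta$ is small and $m$ is large. If it holds at $n<\tau$, then $\min_ix_{n,i}\ge n^{-0.4}-n^{-0.45}>0$. So $\W n\in Q$, and its split point has $|u|\ge n^{-0.4}-n^{-0.45}$. Therefore
\begin{align*}
y_{n+1,i}&\ge\Big(1-\frac{\kappa_{n,i}}n\Big)y_{n,i}+\frac{\kappa_{n,i}}n\big(0.7\,n^{-0.4}-2n^{-0.45}\big)\\
&\ge n^{-0.4}\Big(1-\frac{0.36+2.4\,n^{-0.05}}n\Big)\ge(n+1)^{-0.4},
\end{align*}
provided that $m$ is large. Thus $\W n\in Q$ for $m\le n<\tau$, and Lemma~\ref{lem:barrier} gives $\W n\to w^*$ with positive probability.
\end{proof}

\end{document}
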